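\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\tran{\mathsf{T}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Edge sampling using few probes per edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling edges by their numbers of common neighbors needs only local information, but it reduces only networks that are rich in triangles. We study how much of a network must be read to sample one edge when nothing is assumed about its structure. Consider any simple unweighted network with $n$ nodes and at most $m$ edges, where $n\le m\le n^2$, and any $N\ge C\e^{-2}n\log^6 n$. We give a method that treats each edge independently, makes $\tilde O(\sqrt n+n\sqrt m/N)$ probes to the adjacency lists per edge, keeps at most $N$ edges in expectation, and with high probability preserves the Laplacian quadratic form within a factor $1\pm\e$. Thus $\tilde O(\sqrt m)$ probes suffice for a sample of nearly linear size. If $N$ is at most a small constant times $m$, we show that $\Omega(n\sqrt m/N)$ probes are needed even to preserve connected components. For bounded degrees and fixed $\delta>0$, the same technique with shared randomness preserves connected components with $(1+\delta)n$ expected edges and $O(\sqrt n\log n)$ probes per edge. This is within a logarithmic factor of the known lower bound.
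\end{abstract}

\maketitle

\section{Introduction}

Many networks are too large to be analyzed, or even read, as a whole. A common remedy is to replace the network by a weighted sample of its edges. Let $G=(V,E)$ be a simple, undirected and unweighted network with $n$ nodes, at most $m$ edges, degrees $d_x$ and Laplacian $L_G$. Following Le \cite{Le}, we say that a weighted subnetwork $H$ has the \emph{strong spectral property} if
\begin{equation}\label{eq:spectral}
(1-\e)\,v^\tran L_Gv\le v^\tran L_Hv\le(1+\e)\,v^\tran L_Gv\qquad\text{for all }v\in\R^n.
\end{equation}
Spielman and Srivastava \cite{SS} obtain \eqref{eq:spectral} with $O(\e^{-2}n\log n)$ edges by sampling according to the effective resistances
$$R_{ij}=(e_i-e_j)^\tran L_G^{+}(e_i-e_j),$$
where $e_i$ are the standard basis vectors and $L_G^+$ is the pseudoinverse. Each $R_{ij}$ depends on the whole network.

Practitioners often prefer scores that can be computed near the edge \cite{Satuluri,Hamann}. Le \cite{Le} gave a guarantee for one such score. If $t_{ij}$ is the number of common neighbors of $i$ and $j$, then $R_{ij}\le 2/(t_{ij}+2)$, and sampling by this bound gives \eqref{eq:spectral} with $O(\e^{-2}\alpha n\log n)$ edges, where
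$$\alpha=\frac1n\sum_{(i,j)\in E}\frac{2}{t_{ij}+2}.$$
The parameter $\alpha$ is small for many social networks. For a network without triangles, however, $\alpha n=|E|$ and nothing is saved. The last section of \cite{Le} proposes using a larger network around each edge.

We ask how large that network has to be if the method is to work for every input. Radius is a poor measure here, since a ball of small radius can contain nearly all edges. We count probes instead. A \emph{degree probe} returns $d_x$, a \emph{neighbor probe} returns the $k$th entry in the adjacency list of $x$, and an \emph{adjacency probe} tells whether two nodes are adjacent. A \emph{local rule} is given $n$, $m$ and one edge. It makes at most $q$ probes and then either drops the edge or keeps it with some weight. There is no preprocessing. The runs for different edges do not communicate, although they may share a random string. This is the probe model of local computation algorithms \cite{RTVX}.

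For samples of nearly linear size, the answer is $q=\sqrt m$ up to logarithmic factors, provided that $m$ exceeds the sample size by a large constant factor. The score that achieves this extends the idea behind $t_{ij}$. A common neighbor is a place where two walks of length one collide. We look for collisions of longer walks in a random subnetwork.

\subsection{Our contributions}
First, in Section~\ref{sec:method} we give a local rule that satisfies \eqref{eq:spectral} with high probability on every simple unweighted network. For any $N\ge C\e^{-2}n\log^6n$, it keeps at most $N$ edges in expectation and makes
\begin{equation}\label{eq:tradeoff}
\tilde O\left(\sqrt n+\frac{n\sqrt m}{N}\right)
\end{equation}
probes per edge, where $\tilde O$ hides powers of $\log n$. It needs neither shared randomness nor adjacency probes. Its analysis, in Section~\ref{sec:bounds}, uses no assumption on degrees, clustering or mixing.

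Second, in Section~\ref{sec:probes} we prove that the second term of \eqref{eq:tradeoff} is necessary when $N$ is at most a small constant times $m$, even for preserving connected components. A known lower bound \cite{PRVY} accounts for the first term. Together they show that \eqref{eq:tradeoff} is optimal up to logarithmic factors whenever $N=o(\min\{m,n^{3/2}\})$.

Third, in Section~\ref{sec:bounded} we treat the sparse spanning subgraph problem of Levi, Ron and Rubinfeld \cite{LRR}. For bounded degrees and fixed $\delta>0$, we preserve connected components with $(1+\delta)n$ expected edges, using shared randomness and $O(\sqrt n\log n)$ probes per edge. The best earlier bounds that we know of are $\tilde O(n^{2/3})$ \cite{LL} and $\Omega(\sqrt n)$ \cite{LRR}.

\subsection{Related work}
To our knowledge, no earlier local rule gives \eqref{eq:spectral} on all networks with nearly linear size and sublinear probe complexity. Local estimates of effective resistances, such as those in \cite{CWY}, assume a spectral gap. Parallel and distributed sparsification algorithms \cite{Koutis,BZ} process the entire network.

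Local rules have been studied for connectivity and distances \cite{LRR,LL,PRVY,ACLP}. Arviv, Chung, Levi and Pyne \cite{ACLP} construct spanners with $\tilde O(n^{3/2})$ edges from $\tilde O(n^{1/2})$ probes, with $\tilde O(n^{4/3})$ edges from $\tilde O(n^{2/3})$ probes, and with nearly linear size from $\tilde O(n^{2/3}\Delta^2)$ probes, where $\Delta$ is the maximum degree. Bodwin and Fleischmann \cite{BF} give access to a sparse spanning subgraph after $\tilde O(n)$ preprocessing time. About $\sqrt n$ probes were known to suffice for sparse spanning subgraphs under expansion or clusterability assumptions \cite{LRR,LMT}. Spanners also control distances, which we do not address.

Several of our tools have earlier sources. Scoring an edge by the sampling rate at which its endpoints become separated goes back to \cite{GKK,KP}. Collisions of random walks are used to find cycles in \cite{GR,CGRSSS}. Lemma~\ref{lem:entropy} is a resolvent version of the entropy inequalities in \cite{EK,BDKY}. The determinant identity in the proof of Theorem~\ref{thm:bounded} is familiar from online row sampling \cite{CMP}.

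\section{Edge sampling using random walks}\label{sec:method}

Throughout, $n\le m\le n^2$ and $n$ exceeds a large absolute constant. The letters $C,c,C_1,C_2$ denote positive absolute constants. The network $G$ need not be connected.

Let $\Gamma$ be a multigraph on $V$ and let $\kappa$ be a positive function on $V$. A \emph{walk on $\Gamma$ with stopping rate $\kappa$} moves in continuous time. While at $x$, it crosses each edge of $\Gamma$ at $x$ at rate one and stops at rate $\kappa(x)$. Put
$$g=(L_\Gamma+\diag\kappa)^{-1}.$$
This matrix is symmetric, its entries are nonnegative, and $g\kappa=\one$. A walk from $s$ spends expected time $g(s,x)$ at $x$ and stops there with probability
$$\mu_s(x)=g(s,x)\kappa(x).$$

We use the stopping rates $\kappa_\lambda(x)=1+\lambda d_x$, where $d_x$ always means the degree in $G$. The scale $\lambda$ ranges over
$$\Lambda=\{1,\tfrac12,\tfrac14,\dots,\lambda_0\},\qquad \lambda_0=2^{-\lceil\log_2(m/n)\rceil}.$$
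Thus $n/(2m)<\lambda_0\le n/m$, and $\ell:=|\Lambda|\le2+\log_2n$. For $p\in(0,1]$, let
$$Q=600\,\ell\,(\sqrt n+p\sqrt m),\qquad M_\lambda=\frac{Q}{1+p/\lambda}.$$

\begin{algo}[Collision test for an edge $(i,j)$ at rate $p$]\label{alg:test}
Let $\Gamma$ contain an independent Poisson($p$) number of copies of each edge of $G$. For each $\lambda\in\Lambda$ and each side $s\in\{i,j\}$, do the following independently.
\begin{itemize}
\item Run a Poisson($M_\lambda$) number of independent walks on $\Gamma$ from $s$, with stopping rate $\kappa_\lambda$. Let $A_{s,\lambda}$ be the set of nodes where they stop.
\item Each $x\in A_{s,\lambda}$ marks itself. It also marks each of its neighbors in $G$ independently with probability $p/\kappa_\lambda(x)$.
\end{itemize}
Accept if, for some $\lambda$, some node is marked from both sides.
\end{algo}

The walks are confined to $\Gamma$ so that a single collision is informative. A connection that survives sampling at a small rate $p$ indicates many routes in $G$. The multigraph $\Gamma$ is never built. Section~\ref{sec:probes} simulates the test exactly with at most $10\ell Q$ probes in expectation. The \emph{truncated test} runs this simulation, and rejects if more than $1000\ell Q$ probes would be needed.

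In the next algorithm, $C_1$ and $C_2$ are the constants of Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{algo}[Sampling an edge $(i,j)$]\label{alg:sample}
Let $p_0=2C_2n\log^2n/N$. Go through the rates $p=2^{-k}p_0$, $0\le k\le\lceil\log_2n\rceil$, from smallest to largest. At each rate, run the truncated test $\lceil10^4\log n\rceil$ times independently. The rate \emph{passes} if at least a fraction $1/25$ of these runs accept. At the first rate $p$ that passes, stop and set
$$\hat R_{ij}=100\,C_1p\log^2n,\qquad \pi_{ij}=\min\{1,\,12\e^{-2}\hat R_{ij}\log n\}.$$
If no rate passes, set $\pi_{ij}=1$. With probability $\pi_{ij}$, put the edge in $H$ with weight $1/\pi_{ij}$.
\end{algo}

\begin{theorem}[Sampling method using collisions]\label{thm:main}
Let $G$ be a simple unweighted network with $n$ nodes and at most $m$ edges. Let $\e\in(0,1)$ and $N\ge C\e^{-2}n\log^6n$. Apply Algorithm~\ref{alg:sample} independently to every edge. Then each edge uses at most
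\begin{equation}\label{eq:probes}
C\left(\sqrt n\,\log^4n+\frac{n\sqrt m}{N}\log^5n\right)
\end{equation}
degree and neighbor probes, and $H$ has at most $N$ edges in expectation. With probability at least $1-1/n$, the network $H$ satisfies \eqref{eq:spectral} and all edges together use at most $Cm\sqrt n\log^6n$ probes.
\end{theorem}

For the smallest allowed $N$, the bound \eqref{eq:probes} is $O(\sqrt n\log^4n+\sqrt m)$. A network with average degree $d$ is therefore reduced to nearly linear size by reading $\tilde O(\sqrt{nd})$ of its roughly $nd$ list entries per edge. If $|E|=m$, the last statement of the theorem shows that an average edge needs only $\tilde O(\sqrt n)$ probes.

\section{Bounding the acceptance probability}\label{sec:bounds}

Let $\tau_p(i,j)$ be the probability that Algorithm~\ref{alg:test} accepts, without truncation. Theorem~\ref{thm:main} rests on two bounds for it. The upper bound holds for every edge and ensures that $\hat R_{ij}\ge R_{ij}$. The lower bound holds for most edges and controls the sample size.

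\subsection{Upper bound}

\begin{theorem}[Collisions certify small resistance]\label{thm:upper}
For every edge $(i,j)$ and every $p\in(0,1]$,
$$\tau_p(i,j)\le\frac{C_1p\log^2n}{R_{ij}}+\frac2n.$$
\end{theorem}

The bound $R_{ij}\le2/(t_{ij}+2)$ comes from routing current along short paths. Our walks may take on the order of $m/n$ steps, so routing current along them would lose a polynomial factor. We use the electrical potential instead. It is harmonic away from $i$ and $j$, and it stays nearly harmonic in $\Gamma$. Its increments along a walk therefore mostly cancel, however many steps the walk takes.

\subsection{Lower bound}

\begin{theorem}[Most edges have collisions]\label{thm:lower}
For every $p\in(0,1]$, all but at most $C_2p^{-1}n\log^2n$ edges of $G$ satisfy $\tau_p(i,j)\ge1/12$.
\end{theorem}

The walks need not come close to a stationary distribution. It is enough that the walks from the two ends of a typical edge stop in similar places. This follows from an inequality valid in every multigraph.

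\begin{lemma}[Entropy bound]\label{lem:entropy}
For every multigraph $\Gamma$, every stopping rate $\kappa$ and every node $x$,
$$\sum_{(i,j)\in\Gamma}\Big(\sqrt{g(i,x)}-\sqrt{g(j,x)}\Big)^2\le\frac14\log\frac{\sum_z\kappa(z)}{\kappa(x)},$$
where edges are counted with multiplicity.
\end{lemma}

A walk at scale $\lambda$ may cost $p/\lambda$ probes. This cost is repaid if the walk stops at a node of degree at least about $1/\lambda$, because such a node marks about $p/\lambda$ neighbors. We therefore need similarity on nodes of large degree. Write $\mu^\lambda_s$ for the stopping distribution on $\Gamma$ with rate $\kappa_\lambda$. We say that $i$ and $j$ \emph{overlap in $\Gamma$} if, for some $\lambda\in\Lambda$,
\begin{equation}\label{eq:overlap}
\sum_{x:\ \lambda d_x\ge1/16}\min\{\mu_i^\lambda(x),\mu_j^\lambda(x)\}\ge\frac1{8\ell}.
\end{equation}

\begin{lemma}[Overlap at some scale]\label{lem:overlap}
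Let $\Gamma$ be any multigraph made of copies of edges of $G$. For all but at most $2000\,\ell\,n\log n$ copies $e=(i,j)$ in $\Gamma$, the nodes $i$ and $j$ overlap in $\Gamma-e$.
\end{lemma}

The right scale depends on the edge, which is why Algorithm~\ref{alg:test} tries all of them.

\section{Calculating the scores}\label{sec:probes}

\subsection{Simulating the test}
Generating all edges of $\Gamma$ at each visited node would be too expensive. We reveal a copy of an edge only when a walk first crosses it.

\begin{algo}[Walking on $\Gamma$ without building it]\label{alg:lazy}
Run the walks of Algorithm~\ref{alg:test} one after another. Keep the list of copies revealed so far, and the total time $T_x$ spent so far at each node $x$ by all walks. A walk at $x$ does the following.
\begin{itemize}
\item It stops at rate $\kappa_\lambda(x)$.
\item It crosses each revealed copy at $x$ at rate one.
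\item At rate $pd_x$, it probes a uniformly random neighbor $y$ in $G$. With probability $e^{-T_x-T_y}$ it reveals a new copy of $(x,y)$ and crosses it. Otherwise it stays at $x$.
\end{itemize}
\end{algo}

\begin{theorem}[Exact simulation]\label{thm:lazy}
The walks produced by Algorithm~\ref{alg:lazy} have the same joint law as those in Algorithm~\ref{alg:test}. With them, the whole test uses at most $10\ell Q$ degree and neighbor probes in expectation.
\end{theorem}

\subsection{How many probes are needed}
Property \eqref{eq:spectral} implies that $H$ and $G$ have the same connected components. This weak consequence already forces the second term of \eqref{eq:tradeoff}.

\begin{theorem}[Lower bound on probes]\label{thm:necessary}
Consider a local rule with at most $q$ probes per edge. It may use shared randomness and all three kinds of probes, at any nodes. Suppose that on every simple network with $n$ nodes and at most $m$ edges, connected or not, it keeps at most $N$ edges in expectation and preserves the connected components with probability at least $2/3$. If $N\le cm$, then
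$$q\ge c\,\frac{n\sqrt m}{N}.$$
\end{theorem}

The hard networks consist of about $n^2/m$ dense groups joined by about $N$ edges. Finding one joining edge takes about $m/N$ probes, and about $n/\sqrt m$ of them must be found before they form a cycle.

For the first term of \eqref{eq:tradeoff}, Parter, Rubinfeld, Vakilian and Yodpinyanee \cite{PRVY} prove the following. A local rule that, with probability at least $2/3$, produces a connected spanning subgraph with $o(m')$ edges in simple connected networks with $m'$ edges needs $\Omega(\min\{\sqrt n,n^2/m'\})$ probes. Taking $m'$ of order $\min\{m,n^{3/2}\}$ gives the optimality claimed in the introduction.

\section{Sampling networks of bounded degree}\label{sec:bounded}

When degrees are bounded, the network already has $O(n)$ edges and Theorem~\ref{thm:main} says nothing. The question in this case is whether a local rule can come close to a spanning tree \cite{LRR}. Lemma~\ref{lem:entropy} answers it as well.

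\begin{theorem}[Nearly a spanning forest]\label{thm:bounded}
Let $\Delta\ge1$ and $\delta\in(0,1)$. There is a local rule with shared randomness that makes at most
$$(2\Delta)^{C/\delta}\sqrt n\,\log n$$
probes per edge on simple networks of maximum degree at most $\Delta$. Its output always contains a spanning tree of each connected component, and it contains at most $\delta n$ further edges in expectation.
\end{theorem}

The rule gives every edge an independent uniform rank, read from the shared random string. It drops an edge only if walks from its two ends collide using edges of lower rank. This is a local form of Kruskal's algorithm, as in \cite{LRR}, with random walks in place of a search of bounded radius. For fixed $\Delta\ge3$ and small fixed $\delta$, the bound is within a factor $O(\log n)$ of the lower bound in \cite{LRR}. The dependence on $1/\delta$ is exponential, whereas it is polynomial in \cite{LL}.

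\section{Discussion}

Strong local connectivity makes edge sampling cheap, but local sampling is possible without it. Every simple unweighted network can be reduced to nearly linear size by reading about the square root of its size per edge. Our constants and logarithmic factors are large, and we make no claim about practical performance. We have not treated weighted networks or tried to shorten the shared random string in Theorem~\ref{thm:bounded}. We also leave open the best number of probes for $N>n^{3/2}$, where adjacency probes may help, and whether Theorem~\ref{thm:bounded} holds with polynomial dependence on $1/\delta$.

\appendix

\section{Proof of the result in Section~\ref{sec:method}}

We use the following form of the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}.

\begin{theorem}[Matrix Chernoff inequality]\label{thm:chernoff}
Let $Y_k$ be finitely many independent random positive semidefinite matrices on a space of dimension at most $n$. Suppose that $\sum_k\E Y_k=I$ and $\|Y_k\|\le B$. Then for $\e\in(0,1)$,
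$$\P\Big(\Big\|\sum_kY_k-I\Big\|>\e\Big)\le2n\exp\Big(-\frac{\e^2}{3B}\Big).$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption on $N$ gives $p_0\le1$. The tests at rate $p$ use $O((\sqrt n+p\sqrt m)\log^3n)$ probes. There are $O(\log n)$ rates and their sum is at most $2p_0$. This gives \eqref{eq:probes}.

For the analysis, imagine that all rates are tested for every edge. By Theorem~\ref{thm:lazy} and Markov's inequality, the truncated test accepts with probability between $\tau_p-1/100$ and $\tau_p$. Let $\mathcal E$ be the event that, for every edge, all rates with $\tau_p\le1/50$ fail and all rates with $\tau_p\ge1/12$ pass. In both cases the acceptance probability differs from $1/25$ by at least $1/50$. Hoeffding's inequality bounds the probability of an error by $n^{-8}$ for each edge and rate. Hence $\P(\mathcal E)\ge1-n^{-5}$.

Assume $\mathcal E$. If $p$ passes for $(i,j)$, then Theorem~\ref{thm:upper} gives $C_1p\log^2n/R_{ij}\ge1/100$. Thus $\hat R_{ij}\ge R_{ij}$ whenever $\hat R_{ij}$ is defined. Condition on the outcomes of all tests, let $\xi_{ij}$ indicate that $(i,j)$ is kept, and put
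$$Y_{ij}=\frac{\xi_{ij}}{\pi_{ij}}\,(L_G^+)^{1/2}(e_i-e_j)(e_i-e_j)^\tran(L_G^+)^{1/2}.$$
These matrices are independent, and their means sum to the identity on the range of $L_G$. If $\pi_{ij}<1$, then $\|Y_{ij}\|\le R_{ij}/\pi_{ij}\le\e^2/(12\log n)$. If $\pi_{ij}=1$, then $Y_{ij}$ is deterministic and can be split into equal parts that obey this bound. By Theorem~\ref{thm:chernoff}, property \eqref{eq:spectral} fails with conditional probability at most $2n^{-3}$.

It remains to count edges and probes on $\mathcal E$. Let $n_p$ be the number of edges for which Algorithm~\ref{alg:sample} reaches rate $p$. Unless $p$ is the smallest rate, these edges fail at $p/2$, so Theorem~\ref{thm:lower} gives $pn_p\le2C_2n\log^2n$. The smallest rate is at most $1/n$, and there $pn_p\le n$. Therefore
$$\sum_p pn_p=O(n\log^3n).$$
The defined scores $\hat R_{ij}$ thus sum to $O(n\log^5n)$. Edges without a score fail at $p_0$, and there are at most $C_2n\log^2n/p_0=N/2$ of them. The expected number of kept edges is at most
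$$\frac N2+O(\e^{-2}n\log^6n)+n^2\,\P(\mathcal E^c)\le N.$$
Finally, on $\mathcal E$ the total number of probes is
$$O(\log^3n)\sum_pn_p(\sqrt n+p\sqrt m)=O(m\sqrt n\log^4n+n\sqrt m\log^6n),$$
and $n\sqrt m\le m\sqrt n$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:bounds}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $R=R_{ij}$ and $\phi=L_G^+(e_i-e_j)/R$. Then
$$\phi_i-\phi_j=1,\qquad \phi^\tran L_G\phi=1/R,\qquad L_G\phi=(e_i-e_j)/R.$$
Put $\eta=p/R$, $\gamma=1/(100\log n)$ and $\theta=1/(8\gamma)$. We may assume $\eta\le\gamma$, since otherwise the claimed bound exceeds one for $C_1\ge100$.

Let $k_{xy}$ be the number of copies of $(x,y)$ in $\Gamma$. For edges of $G$, these numbers are independent, with mean and variance $p$. Consequently
$$W:=\phi^\tran L_\Gamma\phi+\|L_\Gamma\phi-pL_G\phi\|_2^2$$
has mean $\eta+2\eta$, and $\P(W>\gamma^2)\le3\eta/\gamma^2$.

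Fix $\Gamma$ with $W\le\gamma^2$. At every node $x$,
$$\sum_yk_{xy}(\phi_y-\phi_x)^2\le\gamma^2,\qquad |(L_\Gamma\phi)(x)|\le\gamma+\eta\le2\gamma.$$
In particular, $\theta|\phi_y-\phi_x|\le1/8$ on every edge of $\Gamma$. Let $F=e^{\pm\theta\phi}$, with either sign. Since $e^z-1\le z+z^2$ for $|z|\le1$,
$$-\frac{(L_\Gamma F)(x)}{F(x)}=\sum_yk_{xy}\big(e^{\pm\theta(\phi_y-\phi_x)}-1\big)\le2\theta\gamma+\theta^2\gamma^2\le\frac12.$$
As $\kappa_\lambda\ge1$, it follows that $(L_\Gamma+\diag\kappa_\lambda)F\ge\kappa_\lambda F/2$ entrywise. The inverse of this matrix has nonnegative entries. Applying it gives
$$\sum_x\mu_s^\lambda(x)F(x)\le2F(s)\qquad\text{for every node }s.$$
By Markov's inequality, a walk from $i$ stops at a node with $\phi\le\phi_i-1/4$ with probability at most $2e^{-\theta/4}\le2n^{-3}$. The same bound holds for a walk from $j$ to stop at a node with $\phi\ge\phi_j+1/4$. The expected number of walks is at most $2\ell Q\le n^2$. So with probability at least $1-2/n$, no walk does either.

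In that case $\phi_x-\phi_{x'}>1/2$ for all $x\in A_{i,\lambda}$ and $x'\in A_{j,\lambda}$. The test can then accept only if a mark crosses an edge of $G$ on which $\phi$ changes by more than $1/4$. There are at most $16/R$ such edges. For each side, scale and direction, a given edge carries a mark with probability at most $p$. Altogether,
$$\tau_p(i,j)\le\frac{3\eta}{\gamma^2}+\frac2n+64\,\ell\,\eta\le C_1\eta\log^2n+\frac2n.\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\psi=g(\cdot,x)$. It is positive on the component of $x$ in $\Gamma$ and zero elsewhere, so we restrict all sums to that component. We have $L_\Gamma\psi=e_x-\kappa\psi$ and $\sum_z\kappa(z)\psi(z)=1$. Summation by parts and Jensen's inequality give
\begin{align*}
\sum_{(i,j)\in\Gamma}(\psi(i)-\psi(j))(\log\psi(i)-\log\psi(j))
&=\sum_z\kappa(z)\psi(z)\log\frac{\psi(x)}{\psi(z)}\\
&\le\log\Big(\psi(x)\sum_z\kappa(z)\Big).
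\end{align*}
Now $\psi(x)\le1/\kappa(x)$. Also, $4(\sqrt a-\sqrt b)^2\le(a-b)(\log a-\log b)$ for $a,b>0$, by the Cauchy--Schwarz inequality applied to $\int_b^at^{-1/2}\,dt$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $d$ be the vector of degrees in $G$. For $\lambda\ge0$, put
$$g_\lambda=(L_\Gamma+I+\lambda\diag d)^{-1},\qquad h_\lambda=g_\lambda\one.$$
Then $\one-h_\lambda=\lambda g_\lambda d$, so $0\le h_\lambda\le1$. The resolvent identity shows that $g_\lambda\le g_0$ entrywise, and the rows of $g_0$ sum to one.

We first choose a weight for each scale and node:
$$w_{\lambda_0}(x)=\lambda_0d_x,\qquad w_\lambda(x)=\tfrac\lambda2\,d_x\,h_{\lambda/2}(x)\quad\text{for }\lambda\in\Lambda,\ \lambda>\lambda_0.$$
For every $\lambda\in\Lambda$,
\begin{equation}\label{eq:weights}
0\le w_\lambda(x)\le\lambda d_x,\qquad \sum_xw_\lambda(x)\le2n.
\end{equation}
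Indeed, for $\lambda=\lambda_0$ the sum is at most $2m\lambda_0$. For other $\lambda$, symmetry of $g_{\lambda/2}$ shows that it equals $\sum_z(1-h_{\lambda/2}(z))$.

We have $g_{\lambda_0}w_{\lambda_0}=\one-h_{\lambda_0}$, and the resolvent identity gives $g_\lambda w_\lambda=h_{\lambda/2}-h_\lambda$ for $\lambda>\lambda_0$. These terms telescope. If $i$ is an endpoint of an edge, then $\kappa_1\ge2$ on its component in $\Gamma$, so $h_1(i)\le1/2$. Hence
\begin{equation}\label{eq:mass}
\sum_{\lambda\in\Lambda}\sum_xw_\lambda(x)g_\lambda(i,x)=1-h_1(i)\ge\frac12.
\end{equation}

For a copy $e=(i,j)$ in $\Gamma$, define
$$\Theta(e)=\sum_{\lambda\in\Lambda}\sum_xw_\lambda(x)\Big(\sqrt{g_\lambda(i,x)}-\sqrt{g_\lambda(j,x)}\Big)^2.$$
Since $\kappa_\lambda\ge1$ and $\sum_z\kappa_\lambda(z)\le3n^2$, the right side in Lemma~\ref{lem:entropy} is at most $\log n$. With \eqref{eq:weights}, this gives $\sum_{e\in\Gamma}\Theta(e)\le2\ell n\log n$. So all but at most $2000\,\ell n\log n$ copies have $\Theta(e)\le10^{-3}$. Fix one such copy.

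Give the pair $(\lambda,x)$ the mass $w_\lambda(x)g_\lambda(i,x)$. The pairs with $\lambda d_x<1/16$ have total mass at most
$$\sum_xg_0(i,x)\sum_{\lambda\in\Lambda:\ \lambda d_x<1/16}\lambda d_x\le\frac18.$$
Next consider the pairs that violate
\begin{equation}\label{eq:close}
|g_\lambda(i,x)-g_\lambda(j,x)|\le g_\lambda(i,x)/4.
\end{equation}
Each satisfies $g_\lambda(i,x)\le100(\sqrt{g_\lambda(i,x)}-\sqrt{g_\lambda(j,x)})^2$, so their total mass is at most $100\,\Theta(e)\le1/10$. By \eqref{eq:mass}, the remaining pairs have mass at least $1/4$. Thus there are a scale $\lambda$ and a set $X$ of nodes such that every $x\in X$ satisfies $\lambda d_x\ge1/16$ and \eqref{eq:close}, and
$$\sum_{x\in X}\kappa_\lambda(x)g_\lambda(i,x)\ge\sum_{x\in X}w_\lambda(x)g_\lambda(i,x)\ge\frac1{4\ell}.$$

Finally we remove $e$. Let $g'$ be the matrix $g_\lambda$ computed for $\Gamma-e$. The resolvent identity gives
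$$g'(s,x)-g_\lambda(s,x)=\big(g'(s,i)-g'(s,j)\big)\big(g_\lambda(i,x)-g_\lambda(j,x)\big).$$
All entries of $g'$ lie in $[0,1]$. Together with \eqref{eq:close}, this shows that $g'(s,x)\ge g_\lambda(i,x)/2$ for $x\in X$ and $s\in\{i,j\}$. Multiplying by $\kappa_\lambda(x)$ and summing over $X$ proves \eqref{eq:overlap} for $\Gamma-e$.
\end{proof}

To turn overlap into a collision, we need a form of the birthday bound.

\begin{lemma}\label{lem:birthday}
Let $\rho:V\to[0,\infty)$ have sum $\sigma$. Let $q:V\times V\to[0,\beta]$, with $\beta\le1$, satisfy $\sum_yq(x,y)=r$ whenever $\rho(x)>0$. Consider two independent experiments. In each, the nodes are active independently, and $x$ is active with probability at least $1-e^{-\rho(x)}$. An active node $x$ marks itself, and marks each other node $y$ independently with probability at least $q(x,y)$. If
$$(\sigma r)^2\ge4n(1+\beta r),$$
then with probability at least $1/6$ some node is marked in both experiments. In particular, if $\sigma^2\ge8n$, then with probability at least $1/6$ some node is active in both.
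\end{lemma}

\begin{proof}
If $\rho(x)\ge1$ for some $x$, then $x$ is active in both experiments with probability at least $(1-e^{-1})^2>1/6$. Otherwise $1-e^{-\rho}\ge\rho/2$ everywhere. By discarding active nodes and marks, we may assume that $x$ is active with probability exactly $a(x)=\rho(x)/2$, and then marks each $y$, including itself, with probability exactly $q(x,y)$.

Let $K(y)$ and $K'(y)$ count the marks on $y$ in the two experiments. Put
$$\nu(y)=\sum_xa(x)q(x,y),\qquad S(y,z)=\sum_xa(x)q(x,y)q(x,z).$$
Below, $y$ and $z$ range over nodes with $\nu>0$. By independence,
$$\E K(y)K(z)\le\nu(y)\nu(z)+S(y,z)+\one_{\{y=z\}}\nu(y).$$
Let $Z=\sum_yK(y)K'(y)/\nu(y)$. Then $\E Z=\sum_y\nu(y)=\sigma r/2$, and
$$\E Z^2=\sum_{y,z}\frac{(\E K(y)K(z))^2}{\nu(y)\nu(z)}\le3\Big((\E Z)^2+\sum_{y,z}\frac{S(y,z)^2}{\nu(y)\nu(z)}+n\Big).$$
Since $S(y,z)\le\beta\nu(z)$ and $\sum_zS(y,z)=r\nu(y)$, the middle term is at most $\beta rn$. Hence $\E Z^2\le6(\E Z)^2$, and $\P(Z>0)\ge1/6$ by the Cauchy--Schwarz inequality. For the last statement, let active nodes mark only themselves, and take $q(x,y)=\one_{\{x=y\}}$ and $r=\beta=1$.
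\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $k$ is Poisson($p$), then $\E[kf(k-1)]=p\E f(k)$. Apply this to the multiplicity of each edge and use Lemma~\ref{lem:overlap}. We obtain
$$p\sum_{(i,j)\in E}\P(i\text{ and }j\text{ do not overlap in }\Gamma)\le2000\,\ell n\log n.$$
So for all but at most $4000\,p^{-1}\ell n\log n$ edges, the endpoints overlap in $\Gamma$ with probability at least $1/2$. It suffices to show that, given such a $\Gamma$, the test accepts with probability at least $1/6$.

Take $\lambda$ as in \eqref{eq:overlap}. Let $\rho(x)=M_\lambda\min\{\mu_i^\lambda(x),\mu_j^\lambda(x)\}$ if $\lambda d_x\ge1/16$, and $\rho(x)=0$ otherwise. Its sum is $\sigma\ge M_\lambda/(8\ell)$. The numbers of walks are Poisson, so the events $x\in A_{s,\lambda}$ are independent given $\Gamma$. Each has probability at least $1-e^{-\rho(x)}$.

If $p\le\lambda$, then $M_\lambda\ge Q/2$ and $\sigma^2\ge8n$. The last statement of Lemma~\ref{lem:birthday} applies.

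If $p>\lambda$, let $r=p/(17\lambda)$. Put $q(x,y)=r/d_x$ when $\rho(x)>0$ and $y$ is a neighbor of $x$, and $q(x,y)=0$ otherwise. When $\rho(x)>0$ we have $\kappa_\lambda(x)\le17\lambda d_x$, so $q(x,y)\le p/\kappa_\lambda(x)\le p$. We may therefore take $\beta=p$. Since $M_\lambda\ge Q\lambda/(2p)$ and $1/\lambda\le2m/n$,
$$\sigma r\ge\frac{Q}{272\,\ell}\ge2(\sqrt n+p\sqrt m),\qquad n(1+\beta r)\le n+p^2m.$$
Lemma~\ref{lem:birthday} applies again.
\end{proof}

\section{Proofs of results in Section~\ref{sec:probes}}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
Run the walks of Algorithm~\ref{alg:test} one after another on the random multigraph $\Gamma$. Let the history record the trajectories and, for each jump, either which previously used copy was crossed or that the copy was new. Suppose that $k_{xy}$ distinct copies of $(x,y)$ have been used so far. If $\Gamma$ has $u_{xy}$ further copies, the density of the history equals
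$$\prod_{(x,y)\in E}\frac{(k_{xy}+u_{xy})!}{u_{xy}!}\,e^{-u_{xy}(T_x+T_y)}$$
times a factor that does not depend on the numbers $u_{xy}$. The ratio of factorials counts the choices of new copies. The exponential is the probability that no unused copy was crossed.

Multiply this density by the Poisson weights $e^{-p}p^{k_{xy}+u_{xy}}/(k_{xy}+u_{xy})!$. It follows that, given the history, the $u_{xy}$ are independent Poisson variables with means $pe^{-T_x-T_y}$. Given the history, a walk at $x$ therefore crosses a new copy of $(x,y)$ at rate $pe^{-T_x-T_y}$. It crosses each used copy at rate one and stops at rate $\kappa_\lambda(x)$. These are the rates in Algorithm~\ref{alg:lazy}.

For a walk $X_t$ at scale $\lambda$, we have $\E\int\kappa_\lambda(X_t)\,dt=1$, where the integral runs until the walk stops. Its expected number of neighbor probes is thus $p\E\int d_{X_t}\,dt\le p/\lambda$. A node in $A_{s,\lambda}$ first chooses which positions of its list to mark and then probes only those. This also costs at most $p/\lambda$ probes in expectation. Since $M_\lambda p/\lambda\le Q$, the test makes at most $4\ell Q$ neighbor probes in expectation. Degree probes are needed only for $i$, $j$ and the nodes returned by neighbor probes. The expected total is at most $8\ell Q+2\le10\ell Q$.
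\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Applying the rule to a path shows that $N\ge2(n-1)/3$. If $c$ is small, then $m\ge8n$. Put
$$d=\Big\lfloor\frac m{4n}\Big\rfloor,\qquad b=2\Big\lfloor\frac n{2d}\Big\rfloor.$$
Then $d\ge2$, $b\ge4$ and $b\ge n/(2d)\ge2n^2/m$. We use the nodes $(x,a)\in[b]\times[d]$ and leave all other nodes isolated. Call $x$ the \emph{block} of $(x,a)$.

A \emph{type} is a pair $\{a,a'\}$ of distinct elements of $[d]$. For each type, choose an independent uniform perfect matching of the blocks. A matched pair $\{x,y\}$, together with its type, is a \emph{slot}. Each slot carries two edges and is in one of two states:
\begin{align*}
\text{straight:}&\quad (x,a)\sim(x,a'),\quad (y,a)\sim(y,a');\\
\text{crossed:}&\quad (x,a)\sim(y,a'),\quad (y,a)\sim(x,a').
\end{align*}
The resulting network is simple and has $b\binom d2\le m$ edges. Its degrees do not depend on the random choices. The number of slots is $S=\frac b2\binom d2\ge nd/16\ge m/128$. Order each adjacency list by the second coordinate. Then any probe can be answered from the slot of one specified type at one specified block.

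Make each slot \emph{live} independently with probability $p=20N/S$, which is at most one for small $c$. Cross each live slot according to an independent fair coin, and leave all other slots straight. The expected number of crossed slots is $10N$, while the rule keeps at most $N$ edges in expectation. Hence there is a possible slot $s$ with the following property: conditionally on $s$ being present and crossed, the probability that at least one of its edges is kept is at most $1/10$. Call this conditional law $\P_1$.

Define a second law $\P_2$ as follows. Choose the matchings and the live slots as under $\P_1$. Independently, color the blocks uniformly with two colors, conditioned on the two blocks of $s$ having different colors. Cross $s$, and cross any other live slot exactly when its blocks have the same color. The two edges of $s$ are now the only edges between the color classes. So under $\P_2$ at least one of them is kept with probability at least $2/3$.

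Run the rule on both edges of $s$. This makes at most $t=2q$ probes. Let each probe \emph{open} its slot, revealing the two blocks, whether the slot is live and whether it is crossed. Regard $s$ as opened from the start, and regard the opened live slots as the edges of a multigraph on $[b]$. A newly opened live slot that joins two different components of this multigraph is crossed with conditional probability $1/2$ under both laws. The two experiments can therefore be coupled to agree until a cycle forms. It follows that, under $\P_1$, a cycle forms with probability at least $2/3-1/10>1/2$. In particular, $t\ge1$.

We now bound this probability from above. Let $U$ be the current set of blocks that belong to opened live slots, and let $u=2+8pt$. Each newly opened slot is live with probability $p$, independently of its blocks and of the past. By Markov's inequality, $|U|\le u$ throughout with probability at least $3/4$. Call a slot \emph{dangerous} if, just before it is opened, both its blocks lie in $U$ and $|U|\le u$.

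If fewer than $b/4$ slots of a type have been opened, then the partner of a newly probed block is uniform among at least $b/2$ blocks. The slot is then dangerous with probability at most $2u/b$. At most $4(t+1)/b$ types ever reach $b/4$ opened slots. Each of them has at most $u/2$ dangerous slots, because slots of one type are disjoint. The expected number of dangerous slots is thus at most
$$\frac{2ut}b+\frac{2u(t+1)}b\le\frac{6ut}b.$$
While $|U|\le u$, only a dangerous live slot can close a cycle. Therefore
$$\frac12\le\frac14+\frac{6pt(2+8pt)}b.$$
Since $b\ge4$, this forces $pt\ge\sqrt b/100$. We conclude that
$$q\ge\frac{S\sqrt b}{4000N}\ge c\,\frac{n\sqrt m}N.\qedhere$$
\end{proof}

\section{Proof of the result in Section~\ref{sec:bounded}}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put
$$B=(1+2\Delta)^{4/\delta},\qquad \kappa=\frac{\delta^2}{8\Delta B^2\log n}.$$
Give the edges independent uniform ranks in $[0,1]$. For $e=(i,j)$, let $\Gamma_e$ consist of the edges of lower rank. A \emph{trial} runs independent Poisson($6\sqrt n$) numbers of walks on $\Gamma_e$ from $i$ and from $j$, with constant stopping rate $\kappa$. It succeeds if walks from the two sides stop at the same node.

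A walk makes at most $\Delta/\kappa$ jumps in expectation, and we read the whole list of each node that it visits. A trial therefore uses at most $P=12\sqrt n(\Delta+1)(1+\Delta/\kappa)$ probes in expectation. Abandon it after $100P$ probes. The rule makes $\lceil7\log(2\Delta/\delta)\rceil$ independent trials and drops $e$ if one of them succeeds. This gives the stated bound on probes. An edge is dropped only if its endpoints are connected in $\Gamma_e$. Hence the minimum spanning forest $F$ for the ranks is always kept.

For $e=(i,j)$ and a subnetwork $\Gamma$ not containing $e$, let
$$r(e,\Gamma)=(e_i-e_j)^\tran(L_\Gamma+\kappa I)^{-1}(e_i-e_j).$$
Call $(e,\Gamma)$ \emph{close} if the stopping distributions on $\Gamma$ satisfy $\|\mu_i-\mu_j\|_1\le1$. Call it \emph{bad} if it is not close and $1+r(e,\Gamma)<B$. Write $r_e=r(e,\Gamma_e)$. Every kept edge outside $F$ belongs to one of the following three classes.

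\smallskip
\emph{Edges with $(e,\Gamma_e)$ close.} Here $\sum_x\min\{\mu_i(x),\mu_j(x)\}\ge1/2$. By Lemma~\ref{lem:birthday} with $\sigma\ge3\sqrt n$, a trial succeeds with probability at least $1/6-1/100>1/7$. The edge is kept with probability at most $\delta/(2\Delta)$. Since $|E|\le\Delta n/2$, this class contributes at most $\delta n/4$ edges in expectation.

\smallskip
\emph{Edges outside $F$ with $1+r_e\ge B$.} Insert all edges in order of rank and apply the matrix determinant lemma at each step. The matrix $L_G$ has rank $|F|$ and norm at most $2\Delta$, and $\kappa\le1$. Therefore
$$\prod_{e\in E}(1+r_e)=\det(I+L_G/\kappa)\le\Big(\frac{1+2\Delta}\kappa\Big)^{|F|}.$$
An edge $e\in F$ joins two components of $\Gamma_e$, say of sizes $a$ and $a'$. Projecting $e_i-e_j$ onto the kernel of $L_{\Gamma_e}$ gives
$$r_e\ge\frac1\kappa\Big(\frac1a+\frac1{a'}\Big)=\frac1\kappa\cdot\frac{a+a'}{aa'}.$$
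The factors $(a+a')/(aa')$ telescope to the product of the component sizes of $G$, which is at least one. Hence $\prod_{e\in F}(1+r_e)\ge\kappa^{-|F|}$, and
$$\prod_{e\notin F}(1+r_e)\le(1+2\Delta)^n.$$
By the choice of $B$, this class has at most $\delta n/4$ edges.

\smallskip
\emph{Edges with $(e,\Gamma_e)$ bad.} Let $\Gamma$ be any subnetwork, and suppose that $e=(i,j)\in\Gamma$ and $(e,\Gamma-e)$ is bad. By the Sherman--Morrison formula, inserting $e$ into $\Gamma-e$ divides $\mu_i-\mu_j$ by $1+r(e,\Gamma-e)$. So the stopping distributions on $\Gamma$ satisfy
$$B^{-2}<\|\mu_i-\mu_j\|_1^2\le4\sum_x\Big(\sqrt{\mu_i(x)}-\sqrt{\mu_j(x)}\Big)^2.$$
By Lemma~\ref{lem:entropy}, the right side sums to at most $\kappa n\log n$ over all edges of $\Gamma$. Thus $\Gamma$ has at most $B^2\kappa n\log n=\delta^2n/(8\Delta)$ edges $e$ for which $(e,\Gamma-e)$ is bad.

Let $G_t$ consist of the edges of rank below $t$. Given that $e$ has rank $t$, the network $\Gamma_e$ has the law of $G_t-e$. The event $e\in G_t$ has probability $t$ and is independent of $G_t-e$. Hence, for $t\ge\delta/(2\Delta)$,
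$$\sum_{e\in E}\P\big((e,\Gamma_e)\text{ is bad}\mid e\text{ has rank }t\big)\le\frac1t\cdot\frac{\delta^2n}{8\Delta}\le\frac{\delta n}4.$$
The expected number of edges with rank below $\delta/(2\Delta)$ is at most $\delta n/4$. Integrating over $t$, we find that this class has at most $\delta n/2$ edges in expectation.

\smallskip
The three bounds add up to $\delta n$.
\end{proof}

\end{document}
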